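# The number of saddle-cuts needed for a reservoir cascade with an auto-regressive price

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many saddle-cuts are needed to represent the cost-to-go function of a hydro cascade whose price is a scalar first-order auto-regressive process with coefficient $a\in(0,1)$ and equally spaced noise outcomes. The cascade is fixed and has integer capacities and inflows, and its optimal decisions switch at boundedly many prices per stage. We prove this last property when each reservoir has a single conversion rate, and on average when costs are randomly perturbed. All such models have an exact representation of size polynomial in the horizon $T$ if and only if $1/a$ is a Pisot or Salem number. For $a=1/2$, $O(T)$ cuts per stage suffice, although exponentially many prices can occur. For $a=p/q$ in lowest terms with $p\ge2$, and uniform noise on a multiple of $q$ outcomes, the worst-case number of cuts for accuracy $\varepsilon$ over long horizons has order $\varepsilon^{-\log p/(2\log q)}$.

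*Keywords:* stochastic programming, dynamic programming, SDDP, saddle-cuts, Mahler measure

## 1. Introduction

In this paper we study the size of the cost-to-go approximations used by stochastic dual dynamic programming (SDDP) [1] when prices are auto-regressive. Downward, Dowson and Baucke [2] treat the price as an *objective-state* and bound the cost-to-go from below with the saddle-cuts of [3]. Their convergence proof shows that the number of possible cuts is finite, using the fact that finitely many prices can occur. The number of such prices typically grows exponentially with the horizon. We ask how many cuts are actually needed.

The usual way to control this growth is to replace the price by a Markov chain or a recombining lattice [4; 5], which changes the process. If the process is kept, concavity alone shows that interpolating between $O(\varepsilon^{-1/2})$ prices gives accuracy $\varepsilon$, and this order is best possible for general concave functions [6]. The iteration bounds for SDDP in [7; 8; 9] depend on dimensions and Lipschitz constants, and do not distinguish between nearby auto-regressive coefficients. Exact piecewise-linear recursions for storage [10; 11] exploit the structure of the value function in the stored quantity.

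We show that the answer in the price variable depends on the arithmetic of the auto-regressive coefficient $a\in(0,1)$. Our setting is a fixed cascade with integer capacities and inflows, $N$ equally spaced noise outcomes, and boundedly many switching prices per stage. The cut counts below are per stage, for accuracy $\varepsilon$ at all reachable prices.

- If $1/a$ is a Pisot number, for example an integer, the worst-case count has order $\min\{T,\log(1/\varepsilon)\}$. The problem can be solved exactly in $O(T^2)$ arithmetic operations.
- If $a=p/q$ in lowest terms, $p\ge2$, the noise is uniform and $q$ divides $N$, the worst-case count has order $\min\{\varepsilon^{-\gamma},\Lambda^T\}$, where
$$\gamma=\frac{\log p}{2\log q}<\frac12,\qquad \frac1{\log\Lambda}=\frac1{\log p}+\frac1{\log q}.$$
- If $1/a$ is a Salem number, the count is polynomial in $\min\{T,\log(1/\varepsilon)\}$. For the remaining algebraic $a$ and uniform noise, the exponents above hold up to $O(1/N)$ when $q$ is replaced by the Mahler measure $M$ of $a$, and $p$ by $aM$.

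The proofs follow switching prices backwards through the price recursion. Sondik [12] traces policy discontinuities backwards in a similar way for partially observed control. Separation of digit sums is due to Garsia [13], and their entropy is related to the Mahler measure in [14]. Pisot bases are also exceptional for periodic digit expansions [15], as are integer discount factors for discounted-sum automata [16]. To our knowledge, these phenomena have not been connected with the size of a cost-to-go function.

Section 2 describes the model and bounds its switching prices. Section 3 locates the breakpoints of the cost-to-go. Section 4 gives the algorithm and the upper and lower bounds. Section 5 applies them to the price processes of [2], and Section 6 concludes.

## 2. Formulation

We consider $n$ reservoirs in series, with storage $x_t\in\mathcal X=\prod_i[0,\bar x_i]$ at the end of stage $t$. Each reservoir has finitely many outlets, such as turbine segments and a spillway. The vector $u_t$ lists the flows through all outlets, and $v_i(u_t)$ is the total release from reservoir $i$, with $v_0=0$. The outlets have conversion rates $g\ge0$ and unit costs $K_t$. The stage problem is

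$$\begin{aligned}\mathbf{SP}_t:\quad \min_{u_t,x_t}\quad &(K_t-y_tg)^\top u_t+\mathcal V_{t+1}(x_t,y_t)\\ \text{subject to}\quad&x_{t,i}=x_{t-1,i}+\xi_{t,i}+v_{i-1}(u_t)-v_i(u_t),\quad i=1,\dots,n,\\&0\le u_t\le\bar u,\quad x_t\in\mathcal X,\end{aligned}$$

with
$$y_t=ay_{t-1}+b_t+\omega_t,\qquad 0<a<1.$$
Here $\xi_t$ is the inflow and $b_t$ is a deterministic drift. We write $\mathcal V_t(x_{t-1},y_{t-1})$ for the expected optimal value of $\mathbf{SP}_t$, and set $\mathcal V_{T+1}=0$. The initial state $(x_0,y_0)$ is known. We require the following properties.

(1) The pairs $(\omega_t,\xi_t)$ are independent across stages, $\omega_t\in\{0,\dots,N-1\}$ with $N\ge2$, and $\xi_t$ lies in a finite set $\Xi\subset\mathbb Z^n$.

(2) The capacities $\bar x,\bar u$ are integer, and $\mathbf{SP}_t$ is feasible for all $x_{t-1}\in\mathcal X$ and $\xi_t\in\Xi$.

(3) A compact interval $\mathcal Y$, of length $|\mathcal Y|$, contains $y_0$ and is mapped into itself by every price update.

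A *plan* assigns flows to every history of future noise outcomes. Its feasibility does not depend on the current price, and its expected cost is affine in that price. Thus $\mathcal V_t$ is convex and piecewise linear in $x$, and concave and piecewise linear in $y\in\mathbb R$. Its slopes in $y$ lie in $[-aL,0]$, where $L=g^\top\bar u/(1-a)$.

The next lemma reduces the problem to the integer states $\mathcal X_{\mathbb Z}=\mathcal X\cap\mathbb Z^n$, by a standard argument from discrete convexity [17]. We use the cumulative storages $z_i=x_1+\dots+x_i$, with $z_0=0$. For $\theta\in[0,1)$, let $x^\theta$ be the state with cumulative storages $\lfloor z_i+\theta\rfloor$.

**Lemma 1.** *From an integer state, some optimal plan has integer flows. For all $x\in\mathcal X$,*
$$\mathcal V_t(x,y)=\int_0^1\mathcal V_t(x^\theta,y)\,d\theta. \tag{2.1}$$
*For each $y$, the function $\mathcal V_t(\cdot,y)$ is the maximum of at most $n!\,|\mathcal X_{\mathbb Z}|$ affine functions.*

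*Proof.* Describe a plan by its cumulative storages. Each storage is $z_{\tau,i}-z_{\tau,i-1}$, and each release is $z_{\tau-1,i}-z_{\tau,i}+\sum_{j\le i}\xi_{\tau,j}$. The cheapest way to make a release fills the outlets in order of net cost, and uses integer flows if the release is integer.

Assigning cost $+\infty$ to infeasibility, the expected cost is therefore a sum of terms $\psi(z'-z'')$, where $z',z''$ are two coordinates of the plan. Each $\psi$ is convex, is finite on an interval with integer ends, and is affine between consecutive integers.

Round every coordinate with the same uniformly distributed $\theta$. The difference $\lfloor z'+\theta\rfloor-\lfloor z''+\theta\rfloor$ is the floor or the ceiling of $z'-z''$, and has mean $z'-z''$. The rounded plans are therefore feasible from $x^\theta$, and their average cost equals the original cost. This proves the first claim and "$\ge$" in (2.1). Convexity gives "$\le$", since $x^\theta$ has mean $x$.

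The distribution of $x^\theta$ is affine in $x$ once the integer parts of the $z_i$ and the order of their fractional parts are fixed. There are at most $n!\,|\mathcal X_{\mathbb Z}|$ such choices, so the convex function $\mathcal V_t(\cdot,y)$ has at most that many pieces. □

Fix $x_{t-1}\in\mathcal X_{\mathbb Z}$ and $\xi_t\in\Xi$. For a feasible integer flow $u$ leading to the state $x'$, put
$$F_u(y)=(K_t-yg)^\top u+\mathcal V_{t+1}(x',y).$$
Its slopes lie in $[-L,0]$. Let $\Sigma_t$ be a smallest finite subset of $\mathcal Y$ such that, for each $(x_{t-1},\xi_t)$, a single $u$ minimizes $F_u$ throughout each interval of $\mathcal Y\setminus\Sigma_t$. We call its elements *switching prices*.

We allow the costs to be drawn at random, once, before the problem is solved. We write $\mathbb E_K$ for the expectation over this draw, which can be ignored for deterministic costs. Our last requirement is:

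(4) $\mathbb E_K|\Sigma_t|\le J$ for all $t$.

The cascade (its outlets, capacities, rates and $\Xi$), together with $a$, $N$, $\mathcal Y$ and $J$, will be called the *fixed data*. The positive constants $c,C$ may change from line to line. They depend only on the fixed data and on the parameter $\eta$ of Section 3.

**Lemma 2.** *Property (4) holds, with $J$ independent of $T$, in each of the following cases.*

*(a) All outlets of reservoir $i$ have the same conversion rate $g^i>0$, for each $i$.*

*(b) The entries of $K_1,\dots,K_T$ are independent and have densities bounded by a common constant $H$.*

*Proof.* Fix one of the $|\mathcal X_{\mathbb Z}||\Xi|$ pairs $(x_{t-1},\xi_t)$.

(a) The cheapest division of a release among outlets does not depend on the price. Up to a term common to all plans, the cost of a plan $z$ given $y_t=y$ is $A(z)+yB(z)$, where
$$B(z)=\mathbb E\sum_{\tau=t}^T\lambda_\tau\sum_ig^iz_{\tau,i},$$
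with $\lambda_\tau=(1-a)a^{\tau-t}$ for $\tau<T$ and $\lambda_T=a^{T-t}$. The function $A$ is a sum of convex functions of differences, so it is submodular.

We now argue as in Topkis [18]. Let $z$ be optimal at $y$ and $z'$ at $y'>y$. Compare $z$ with the componentwise maximum $z\vee z'$, compare $z'$ with $z\wedge z'$, and add the two inequalities. Submodularity gives
$$(y'-y)\,B\big((z'-z)^+\big)\le0,$$
and hence $z'_t\le z_t$. Any selection of optimal integer vectors $z_t$ is thus nonincreasing in $y$, and changes at most $n\sum_i\bar x_i$ times.

(b) Two distinct integer flows $u,u'$ differ at some outlet $o$. Condition on all costs except $K_{t,o}$. The equation $F_u(y)=F_{u'}(y)$ becomes
$$\chi(y)=(u_o-u'_o)K_{t,o},$$
where $\chi$ is a fixed piecewise-linear function with $|\chi'|\le L$. The right-hand side has density at most $H$. Summing over the linear pieces of $\chi$, the expected number of solutions in $\mathcal Y$ is at most $HL|\mathcal Y|$. The minimizer can change only at such a solution, and the number of pairs $u,u'$ is fixed. □

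Case (b) permits spillways and nonlinear turbine curves. Properties (1)–(4) are assumed from here on.

## 3. Saddle function breakpoints

A saddle-cut is a triple $(y^j,\alpha^j,\beta^j)$. It is *valid* for a function $\mathcal W$ if $\alpha^j+\beta^{j\top}x\le\mathcal W(x,y^j)$ on $\mathcal X$. Fix $\nu\ge L$. As in [2], a finite family of cuts defines
$$\mathcal R(x,y)=\min_{\mu,\varphi}\left\{y\mu+\varphi:\ y^j\mu+\varphi\ge\alpha^j+\beta^{j\top}x\ \ \forall j,\quad|\mu|\le\nu\right\}.$$
This function is concave in $y$, and is at least $\alpha^j+\beta^{j\top}x$ at $y^j$. If the cuts are valid for $\mathcal W$, and $\mathcal W$ is concave and $\nu$-Lipschitz in $y$, then
$$\mathcal R\le\mathcal W. \tag{3.1}$$
This is the validity result of [2, Theorem 1]. It follows by taking $\mu$ to be a supergradient of $\mathcal W(x,\cdot)$ at $y$ and $\varphi=\mathcal W(x,y)-y\mu$.

By Lemma 1, a bounded number of valid cuts at one price make $\mathcal R=\mathcal V_{t+1}$ at that price for all $x$. We call these a *full set*. Suppose full sets are placed at the points of a finite set $\mathcal P\subset\mathcal Y$ containing the ends of $\mathcal Y$. By concavity, $\mathcal R(x,\cdot)$ is at least the linear interpolant of $\mathcal V_{t+1}(x,\cdot)$ on $\mathcal P$. By (2.1), the largest interpolation error occurs at an integer state.

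It therefore suffices to study breakpoints at integer states. For $y$ in the interior of $\mathcal Y$, let $\Delta_t(y)$ be the largest drop in slope of $\mathcal V_{t+1}(x,\cdot)$ at $y$, over $x\in\mathcal X_{\mathbb Z}$. For the price process started from $y_t=y$, put
$$\pi_{t,s}(y)=\mathbb P(y_{t+s}\in\Sigma_{t+s}).$$

**Lemma 3.** $\Delta_t(y)\le L\sum_{s=1}^{T-t}a^s\pi_{t,s}(y)$.

*Proof.* Consider $\min_uF_u$ in stage $t+1$. Its slope drops by at most $L$ at a switching price. Near any other interior price $y'$ it equals a single $F_u$, so its slope drops by at most $\Delta_{t+1}(y')$. Price updates have slope $a$ and preserve the interior of $\mathcal Y$. Hence
$$\Delta_t(y)\le a\,\mathbb E\left[L\,\mathbf 1\{y_{t+1}\in\Sigma_{t+1}\}+\Delta_{t+1}(y_{t+1})\right].$$
Iterating, with $\Delta_T=0$, gives the result. □

Thus a breakpoint is a price from which a later switching price can be hit exactly. To count such prices, write
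$$y_{t+s}=a^sy_t+d_{t,s}+S_{t,s},\qquad S_{t,s}=\sum_{i=0}^{s-1}a^i\omega_{t+s-i},$$
where $d_{t,s}$ is deterministic.

For the rest of this section let $a$ be algebraic. Let $f(z)=\sum_{i=0}^Df_iz^i$ be its minimal polynomial, with coprime integer coefficients and roots $a_1=a,a_2,\dots,a_D$. Let $r$ be the number of roots of modulus one. The *Mahler measure* of $a$ is
$$M=|f_D|\prod_j\max\{1,|a_j|\}.$$
Since $\prod_j|a_j|=|f_0/f_D|$, the number $\kappa=aM$ satisfies
$$\kappa=|f_0|\prod_{j\ge2}\max\{1,|a_j|^{-1}\}\ge1.$$
Equality holds exactly when $1/a$ is an algebraic integer whose other conjugates lie in the closed unit disc. Such a number is called *Pisot* if $r=0$ and *Salem* otherwise. For $a=p/q$ in lowest terms, $M=q$, $\kappa=p$ and $r=0$.

The following is Garsia's separation argument [13].

**Lemma 4.** *Distinct values of $S_{t,s}$ differ by at least $cs^{-r}M^{-s}$.*

*Proof.* The difference is $e(a)\ne0$, where $e$ is an integer polynomial of degree less than $s$ with coefficients bounded by $N$. The number $f_D^{s-1}\prod_je(a_j)$ is an integer multiple of the resultant of $f$ and $e$. It is nonzero because $f$ is irreducible, so its modulus is at least one. For $j\ge2$ we have $|e(a_j)|\le Ns$ if $|a_j|=1$, and $|e(a_j)|\le C\max\{1,|a_j|\}^s$ otherwise. Dividing gives the bound. □

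We also need uniform noise to spread its probability over these values. Write $\|f\|_1=\sum_i|f_i|$. We call $\eta\in[0,1]$ *admissible* if either

- $M^\eta>1+\|f\|_1/N$, or
- $\eta=0$, $a=p/q$ in lowest terms, and $q$ divides $N$.

For fixed $a$ and large $N$ there is an admissible $\eta=O(1/N)$. Let $Q_s(\ell)$ be the largest probability that $S_{t,s}$ lies in a closed interval of length $\ell$.

**Lemma 5.** *If each $\omega_t$ is uniform and $\eta$ is admissible, then $Q_s(\ell)\le C(\ell+M^{-s})^{1-\eta}$.*

*Proof.* We first bound the largest atom $Q_s(0)$. Suppose $a=p/q$ and $q$ divides $N$. Then $q^{s-1}S_{t,s}\equiv p^{s-1}\omega_{t+1}\pmod q$. The value of the sum therefore confines $\omega_{t+1}$ to one residue class, which has probability $1/q$. Conditioning on $\omega_{t+1}$ and using induction gives $Q_s(0)\le q^{-s}$.

In general, take $s>D$. By Gauss's lemma, two noise sequences with the same sum differ by $Gw$ for some $w\in\mathbb Z^{s-D}$, where the columns of $G$ are the coefficient vectors of $f,zf,\dots,z^{s-D-1}f$.

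Landau's inequality states that the Euclidean norm of a polynomial's coefficients is at least its Mahler measure. Multiplying $f$ by a monic real polynomial cannot decrease its Mahler measure. Each column of $G$ is therefore at distance at least $M$ from the span of the earlier columns, and $\det(G^\top G)\ge M^{2(s-D)}$. By the Cauchy–Binet formula, some $s-D$ rows of $G$ form a matrix $G'$ with
$$|\det G'|\ge s^{-D/2}M^{s-D}.$$

Fix one sequence with a given sum, and consider the vectors $w$ arising from all sequences with that sum. The parallelepipeds $G'(w+[0,1)^{s-D})$ are disjoint. They lie in a cube of side $N+\|f\|_1$, since each row of $G'$ has absolute sum at most $\|f\|_1$. Comparing volumes and dividing by $N^s$ gives
$$Q_s(0)\le Cs^{D/2}(1+\|f\|_1/N)^sM^{-s}.$$
Increasing $C$ covers $s\le D$.

By Lemma 4, an interval of length $M^{-k}$ contains at most $Ck^r$ values of $S_{t,k}$. In either admissible case we obtain $Q_k(M^{-k})\le CM^{-(1-\eta)k}$. Adding independent terms cannot increase concentration, so $Q_s\le Q_k$ for $k\le s$. For $\ell\le1/M$, take the largest $k\le s$ with $M^{-k}\ge\ell$. Then $M^{-k}\le\max\{M\ell,M^{-s}\}$, which proves the claim. For $\ell>1/M$ the claim follows from $Q_s\le1$. □

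## 4. Proposed algorithm and number of cuts

For $0\le t<T$ and $0\le\varepsilon\le1/2$, let $m_t(\varepsilon)$ be the least number of valid cuts for which $\mathcal V_{t+1}-\mathcal R\le\varepsilon$ on $\mathcal X\times\mathcal Y$. Define $\hat m_t(\varepsilon)\le m_t(\varepsilon)$ in the same way, requiring accuracy only at prices reachable in stage $t$. When $\kappa>1$, set
$$\gamma=\frac{\log\kappa}{2\log M},\qquad\log\Lambda=\frac{\log\kappa\,\log M}{\log\kappa+\log M},\qquad\Phi=\min\{\varepsilon^{-\gamma},\Lambda^T\}.$$
At $\varepsilon=0$ we read $\varepsilon^{-\gamma}$ and $\log(1/\varepsilon)$ as $+\infty$. Note that $\gamma<1/2$, since $\kappa<M$.

**Theorem 1.** *Suppose that properties (1)–(4) hold and $a$ is algebraic.*

*(a) $\mathbb E_Km_t(0)\le C\sum_{s=1}^{T-t}s^r\kappa^s$.*

*(b) If $\kappa=1$, then $\mathbb E_Km_t(\varepsilon)\le C\min\{T,\log(1/\varepsilon)\}^{r+1}$.*

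*(c) If $\kappa>1$, each $\omega_t$ is uniform and $\eta$ is admissible, then*
$$\mathbb E_Km_t(\varepsilon)\le C\varepsilon^{-\gamma(1+\eta)},\qquad\mathbb E_K\hat m_t(\varepsilon)\le C\Phi^{1+\eta}.$$

*Proof.* Let $\mathcal B_s=\{y\in\mathcal Y:\pi_{t,s}(y)>0\}$, taken to be empty for $s>T-t$. To hit a given switching price from $\mathcal Y$, the sum $S_{t,s}$ must lie in an interval of length $a^s|\mathcal Y|$, and each value of the sum determines $y$. Lemma 4 gives
$$|\mathcal B_s|\le C|\Sigma_{t+s}|\,s^r\kappa^s. \tag{4.1}$$
The same observation gives
$$\sum_{y\in\mathcal Y}\pi_{t,s}(y)\le|\Sigma_{t+s}|\,Q_s(a^s|\mathcal Y|)\le C|\Sigma_{t+s}|\,a^{(1-\eta)s}. \tag{4.2}$$
In case (c), the last step uses Lemma 5 and $M^{-1}\le a$. In case (b) we set $\eta=1$, and it holds for every noise distribution.

By Lemma 3, all breakpoints lie in $\bigcup_s\mathcal B_s$. Placing full sets there and at the ends of $\mathcal Y$ proves (a).

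For $\varepsilon>0$, let $s_0$ be the least positive integer with $a^{(2-\eta)s_0}\le\varepsilon\kappa^{2s_0}$. Let $\mathcal P_0$ consist of $\mathcal B_1,\dots,\mathcal B_{s_0}$ and the ends of $\mathcal Y$, and put $W=\sum_{y\notin\mathcal P_0}\Delta_t(y)$. By Lemma 3 and (4.2),
$$\mathbb E_KW\le C\sum_{s>s_0}a^{(2-\eta)s}\le C\varepsilon\kappa^{2s_0}.$$

If $W>0$, let $k=\lceil\sqrt{W|\mathcal Y|/\varepsilon}\,\rceil$. Add to $\mathcal P_0$ the $k-1$ points that divide $\mathcal Y$ equally, and $k-1$ quantiles of the weights making up $W$. Each resulting open interval has length at most $|\mathcal Y|/k$ and total slope drop at most $W/k$. The interpolation error is therefore at most $W|\mathcal Y|/k^2\le\varepsilon$. By Jensen's inequality, the expected number of added points is at most $C\kappa^{s_0}$. Hence
$$\mathbb E_Km_t(\varepsilon)\le C\sum_{s=1}^{s_0}s^r\kappa^s. \tag{4.3}$$
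Since $s_0\le C\log(1/\varepsilon)$, this and (a) prove (b).

For (c), the choice of $s_0$ gives $\kappa^{s_0}\le C\varepsilon^{-\gamma'}$, where
$$\gamma'=\frac{\log\kappa}{2\log M-\eta\log(1/a)}.$$
If $\eta=0$, then $r=0$ and $\gamma'=\gamma$. If $\eta>0$, then $1/a<M$ gives $\gamma'<\gamma/(1-\eta/2)\le\gamma(1+\eta)$, which absorbs the factor $s_0^r$ in (4.3). This proves the first bound.

By Lemma 4, at most $CT^rM^t$ prices are reachable in stage $t$. We may place full sets at those prices, or use (a). Therefore
$$\mathbb E_K\hat m_t(0)\le CT^r\min\{M^t,\kappa^{T-t}\}\le CT^r\Lambda^T\le C\Lambda^{(1+\eta)T}.$$
Together with the first bound, this proves the second. □

The exact cuts can be found in one backward pass, without sampling prices.

**Algorithm 1:** Saddle-cuts at breakpoints

```
set V_{T+1}(x, ·) = 0 on Y for each integer state x
for t = T : 1 do
    for each integer state x do
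        for each inflow ξ, form the lower envelope min_u F_u on Y
        compose with y → a y + b_t + ω and average over (ω, ξ)
        store the result V_t(x, ·) as a sorted list of maximal affine pieces
    end
    let P contain the ends of Y and the breakpoints of these lists
    add a full set of cuts for V_t at each price in P, using (2.1)
end
```

**Corollary 1.** *Suppose that properties (1)–(4) hold and $1/a$ is a Pisot or Salem number. Algorithm 1 represents every cost-to-go function exactly on $\mathcal X\times\mathcal Y$ in $O(T^{r+2})$ arithmetic operations, in expectation if the costs are random. If $1/a$ is an integer and all data are rational, with deterministic costs, it runs in polynomial time for given fixed data.*

*Proof.* Exactness follows from Lemma 1. Each stage merges a bounded number of sorted lists, and takes the envelope of a bounded number of lines between consecutive breakpoints. Its work is linear in the list lengths, whose expectation is $O(T^{r+1})$ by (4.1).

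Each stored piece is the expected cost of an integer plan. For rational data, its coefficients have polynomial bit length: they have a common denominator formed from $q^T$, where $a=1/q$, and the denominators of the input. Breakpoints are intersections of two such pieces, so they also have polynomial bit length. □

We now show that Theorem 1 is close to best possible, and sharp in the Pisot case and when $\eta=0$. A *run-of-river* plant suffices. It has no storage, an inflow of one unit per stage, a unit turbine with rate one and cost $K_t$, and a free unit spillway. Take uniform noise, $b_t=0$, $y_0=0$ and $\mathcal Y=[0,(N-1)/(1-a)]$. Properties (1)–(4) hold with $J=1$, and $L=1/(1-a)$. Omitting $x$, we have
$$\mathcal V_{t+1}(y)=-\sum_{s=1}^{T-t}a^s\,\mathbb E(y-\zeta_s)^+,\qquad\zeta_s=\frac{K_{t+s}-S_{t,s}}{a^s}. \tag{4.4}$$

**Lemma 6.** *Let $\mathcal P$ be the set of prices of a family of valid cuts for (4.4). For all $1\le s\le T-t$, $\delta>0$ and $y\in\mathbb R$,*
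$$\mathcal V_{t+1}(y)-\mathcal R(y)\ge\frac{a^s}2\,\mathbb E\left[(\delta-|y-\zeta_s|)^+\,\mathbf 1\{\operatorname{dist}(\zeta_s,\mathcal P)\ge\delta\}\right].$$

*Proof.* The function $-(y-\zeta)^+-\frac12(\delta-|y-\zeta|)^+$ has successive slopes $0,-\frac12,-1$. Subtracting the right-hand side of the claim from $\mathcal V_{t+1}$ therefore leaves a concave $L$-Lipschitz function $\mathcal W$. It agrees with $\mathcal V_{t+1}$ on $\mathcal P$, so the cuts are valid for $\mathcal W$. Now apply (3.1). □

**Theorem 2.** *Consider the run-of-river plant, with $T\ge2$ and $0\le\varepsilon\le1/2$.*

*(a) For every $a\in(0,1)$, some costs and some stage $t$ have $\hat m_t(\varepsilon)\ge c\min\{T,\log(1/\varepsilon)\}$.*

*(b) Let $a$ be algebraic with $\kappa>1$, and let $\eta<\gamma$ be admissible. There are a constant cost $K$ and a stage $t\ge1$ such that every family of fewer than $c\Phi^{1-\eta/\gamma}$ valid cuts has*
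$$\mathbb E[\mathcal V_{t+1}(y_t)-\mathcal R(y_t)]>\varepsilon.$$
*In particular, $\hat m_t(\varepsilon)\ge c\Phi^{1-\eta/\gamma}$.*

*(c) If $a$ is transcendental, some constant cost has $m_0(0)\ge(aN)^T/2$.*

*Proof.* At least one cut is always needed. In (a) and (b) we may therefore assume that $T$ is large and $\varepsilon$ is small, by decreasing $c$.

(a) Let $t=\lceil T/2\rceil$, and let $k\le T/2$ be the largest integer with $(1-a)(a^2/N)^k/4>\varepsilon$. Then $k\ge c\min\{T,\log(1/\varepsilon)\}$. For $s\le k$, set $K_{t+s}=a^{2s-1}$. The price $a^{s-1}$ is reachable in stage $t$, and $\zeta_s=a^{s-1}$ with probability $N^{-s}$.

These $k$ prices are at least $2\delta$ apart, where $\delta=(1-a)a^k/2$. With fewer than $k$ cuts, one of them is at distance at least $\delta$ from $\mathcal P$. By Lemma 6, the error there is at least $(a/N)^k\delta/2>\varepsilon$.

(b) Take an integer $s\ge1$ with $\kappa^s\le\Lambda^T$, and put
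$$t=T-s,\qquad\delta=\kappa^{-s},\qquad\rho=a^s\delta=M^{-s}.$$
The definition of $\Lambda$ gives $t\ge1$ and $M^{-t}\le\delta$. Covering $\mathcal Y$ by intervals of length $\rho$, we find $K$ with
$$\mathbb P(|y_t-\zeta_s|\le\delta/2)=\mathbb P(|y_T-K|\le\rho/2)\ge\frac{\rho}{|\mathcal Y|+1}. \tag{4.5}$$

Suppose there are $m$ cuts. The variables $y_t=S_{0,t}$ and $\zeta_s$ are independent, so Lemma 5 gives
$$\mathbb P\big(|y_t-\zeta_s|\le\delta/2,\ \operatorname{dist}(\zeta_s,\mathcal P)<\delta\big)\le m\,Q_s(2\rho)\,Q_t(\delta)\le Cm(\rho\delta)^{1-\eta}.$$
This is at most half the bound in (4.5) if $m\le c\rho^\eta\delta^{\eta-1}$. Since $\kappa=M^{2\gamma}<M$, we have
$$\rho^\eta\delta^{\eta-1}=\kappa^s(\kappa M)^{-\eta s}\ge\kappa^{s(1-\eta/\gamma)}.$$
Thus, whenever $m\le c\kappa^{s(1-\eta/\gamma)}$, Lemma 6 yields
$$\mathbb E[\mathcal V_{t+1}(y_t)-\mathcal R(y_t)]\ge\frac{a^s\delta}4\cdot\frac{\rho}{2(|\mathcal Y|+1)}=\frac{M^{-2s}}{8(|\mathcal Y|+1)}.$$
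Choose the largest $s$ for which this exceeds $\varepsilon$ and $\kappa^s\le\Lambda^T$. Then $\kappa^s\ge c\Phi$, which proves (b).

(c) Take $t=0$ and $s=T$. The $N^T$ noise sequences give distinct sums in $\mathcal Y$. Some interval of length $a^T|\mathcal Y|$ contains at least $(aN)^T/2$ of them. Choose $K$ so that the corresponding values of $\zeta_T$ lie in $\mathcal Y$. By Lemma 6 with small $\delta$, exactness requires a cut at each of these values. □

Part (b) concerns the mean error, so it also limits the lower bound that SDDP can report.

**Corollary 2.** *In the instance of Theorem 2(b), start with no cuts and perform backward passes as in [2], adding one cut per stage in each pass. However the trial prices are chosen, at least $c\Phi^{1-\eta/\gamma}$ passes are needed to bring the lower bound within $\varepsilon$ of the optimal value.*

*Proof.* No initial bound is needed, since there is no storage to choose in a forward pass. Let $\mathcal R_\tau$ be the current approximation of $\mathcal V_\tau$, with $\mathcal R_{T+1}=0$, and put
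$$\mathcal W_\tau(y)=\mathbb E\left[-(y_\tau-K)^++\mathcal R_{\tau+1}(y_\tau)\mid y_{\tau-1}=y\right].$$
The approximations only increase, so all cuts in $\mathcal R_\tau$ are valid for $\mathcal W_\tau$. This function is concave with Lipschitz constant at most $a(1+\nu)\le\nu$. Hence $\mathcal R_\tau\le\mathcal W_\tau$ by (3.1). Applying this in successive stages gives
$$\mathcal V_1(y_0)-\mathcal W_1(y_0)\ge\mathbb E[\mathcal V_{t+1}(y_t)-\mathcal R_{t+1}(y_t)].$$
The reported lower bound is $\mathcal W_1(y_0)$, so Theorem 2(b) applies. □

We can now state the classification. A *worst-case order* means an upper bound for every model considered, attained up to a constant factor by a run-of-river plant.

**Theorem 3.** *Fix $a\in(0,1)$ and consider models with properties (1)–(4).*

*(a) The quantity $\max_t\mathbb E_Km_t(0)$ is bounded by a polynomial in $T$, for every choice of the remaining fixed data, if and only if $1/a$ is a Pisot or Salem number.*

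*(b) If $1/a$ is a Pisot number, the worst-case order of $\max_t\mathbb E_K\hat m_t(\varepsilon)$ is $\min\{T,\log(1/\varepsilon)\}$.*

*(c) If $a=p/q$ in lowest terms, $p\ge2$, the noise is uniform and $q$ divides $N$, its worst-case order is $\min\{\varepsilon^{-\log p/(2\log q)},\Lambda^T\}$.*

*Proof.* Sufficiency in (a) is Theorem 1(b). For necessity, take $N$ large and apply Theorem 2(b) with $\varepsilon=0$ if $a$ is algebraic, or Theorem 2(c) if it is not. Part (b) combines Theorem 1(b), with $r=0$, and Theorem 2(a). Part (c) combines Theorems 1(c) and 2(b) with $\eta=0$. □

## 5. Examples

### 5.1. First-order auto-regressive price process

The first price process in [2] has $a=0.5$ and ten equally likely outcomes with unit spacing. It reaches $9\cdot2^t-8$ distinct prices after $t$ random stages. Nevertheless, for a cascade with properties (1)–(4), $O(T)$ cuts per stage are exact.

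With this noise, Theorem 3 covers every coefficient having one decimal digit. For $a=0.1$, $0.2$ and $0.5$, the worst-case order is $\min\{T,\log(1/\varepsilon)\}$. For the others it is $\min\{\varepsilon^{-\gamma},\Lambda^T\}$, with the following rounded values.

| $a$ | 0.3 | 0.4 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|---|
| $\gamma$ | 0.239 | 0.215 | 0.341 | 0.423 | 0.431 | 0.477 |
| $\Lambda$ | 2.10 | 1.62 | 1.92 | 2.87 | 2.11 | 3.08 |

Random sampling need not find a small exact family quickly. In the run-of-river plant, the proof of Corollary 2 shows that an exact lower bound requires $\mathcal R_T=\mathcal V_T$ at the largest reachable value of $y_{T-1}$. If all cut prices are smaller, we can bend $\mathcal V_T$ slightly downwards beyond them, and (3.1) rules out equality. Uniformly sampled forward passes therefore need at least $N^{T-1}$ iterations in expectation to reach the exact value, even for $a=0.5$. Algorithm 1 then takes $O(T^2)$ operations.

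### 5.2. Choice of noise spacing

A modeller usually estimates $a$ but chooses how to discretize the noise. Varying the spacing by a factor of less than two gives every coefficient the Pisot bounds.

**Corollary 3.** *Let $a\in(0,1)$ be arbitrary, and replace $\omega_t$ in the price update by $h_t\omega_t$, where*
$$h_0=1,\qquad h_t=ah_{t-1}\left\lceil\frac1{ah_{t-1}}\right\rceil.$$
*Then $1\le h_t<2$. If the modified model has properties (1)–(4), then $\mathbb E_Km_t(\varepsilon)\le C\min\{T,\log(1/\varepsilon)\}$, and Algorithm 1 solves it exactly in $O(T^2)$ expected operations.*

*Proof.* Clearly $h_t\ge1$. Either $h_t=ah_{t-1}$, or $ah_{t-1}<1$ and $h_t<1+ah_{t-1}$. Hence $h_t<2$ by induction.

Each $a^{-j}h_{t+j}$ is an integer multiple of $h_t$. The prices from which a given switching price can be hit in stage $t+s$ therefore differ by multiples of $h_t$. This gives (4.1) with $\kappa=1$ and $r=0$. Lemma 3, and (4.2) with $\eta=1$, are unchanged. The proofs of Theorem 1(b) and of the operation count in Corollary 1 now apply. □

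The modified model keeps the coefficient $a$ and stagewise independent additive noise, and its outcome probabilities are unrestricted.

### 5.3. Second-order auto-regressive price process

The second price process in [2] has state $(y_t,y_{t-1})$ and transition matrix
$$B=\begin{pmatrix}1&-1/2\\1&0\end{pmatrix},\qquad B^4=-\tfrac14I.$$
For $i<s$, the entries of $B^i$ are multiples of $4^{-\lceil s/4\rceil}$, while $\|B^s\|=O(4^{-s/4})$. For a run-of-river plant, each later stage therefore contributes a bounded number of lines of breakpoints meeting a fixed box of objective-states. These $O(T)$ lines divide the box into polygons with $O(T^2)$ vertices in total, and the cost-to-go is affine on each polygon. Tight saddle-cuts at the vertices, with a valid Lipschitz bound, are exact on the box by concavity. We have not proved a corresponding bound for this process with storage.

## 6. Conclusions

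We have bounded the number of saddle-cuts needed for fixed integer cascades with a scalar auto-regressive price, equally spaced noise and boundedly many switching prices. Reachable prices can multiply at the rate of the Mahler measure $M$ as time moves forwards, while breakpoints multiply at a rate of at most $aM$ as it moves backwards. The second rate equals one exactly for reciprocals of Pisot and Salem numbers, which gives an exact algorithm polynomial in the horizon.

The constants can grow exponentially with the number of reservoirs. The upper bounds for $\varepsilon>0$ count cuts and do not bound the time needed to find them. The exact order for Salem numbers, and the extension to vector objective-states with storage, are not settled here.
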